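\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}

\title{A randomised average to reduce unknown noise to Gaussian noise under a Lindeberg-type condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study inverse problems whose data are $n$ i.i.d.\ unbiased measurements with unknown distribution and unknown covariance. We construct a randomised average which, under a dimension-free Lindeberg-type condition, is close in total variation to a Gaussian observation of the exact data with known covariance. For $m$ arbitrarily dependent channels whose standardised noise has norm $O(\sqrt m)$, the distance is $O(me^{-cn/m})$. Outside an event whose probability is of the same order, the covariance is at most $1+\varepsilon$ times that of the sample mean. The constants depend on $\varepsilon>0$, which is arbitrary. Thus, once $n$ exceeds a large multiple of $m\log m$, guarantees in probability for Gaussian noise carry over to such noise, for every forward map and every source set. We show that no reduction of this generality can improve the order $m\log m$.
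\end{abstract}

\section{Introduction}

Consider an equation $K\hat x=\hat y$ whose right hand side lies in a separable real Hilbert space $\mathcal Y$. We observe i.i.d.\ measurements $Y_1,\dots,Y_n$ with $\E Y_1=\hat y$ and $\E\|Y_1\|^2<\infty$. Neither the distribution of the noise $Z:=Y_1-\hat y$ nor its covariance operator $C$ is known.

Harrach, Jahn and Potthast \cite{HJP1,HJP2} showed that linear equations can be regularised in this setting by passing the sample mean $\bar Y_n$ and an estimate of its error to a deterministic method. Jahn \cite{Jahn} observed that the deterministic rates are not optimal here, and rescaled the equation with estimated variances. His discrepancy principle attains the rate that is optimal for independent Gaussian components, up to a discretisation error and an arbitrarily small loss in the exponent. That result concerns mildly ill-posed linear problems, H\"older source conditions and noise components with bounded kurtosis. The method needs the singular value decomposition of $K$, and \cite{Jahn} closes by asking whether this can be avoided.

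There is a more basic question behind these works. If the noise is Gaussian and $C$ is known, then $\bar Y_n$ is sufficient and we are in the classical model
\begin{equation}\label{eq:gauss}
W=K\hat x+\Sigma^{1/2}G,\qquad \Sigma\text{ known},
\end{equation}
with Gaussian white noise $G$ and $\Sigma=C/n$. Much of the theory of statistical inverse problems is written for \eqref{eq:gauss}. Does it have to be rebuilt for unknown noise, one method at a time, or can repeated measurements be converted into an observation of the form \eqref{eq:gauss}?

The central limit theorem does not settle this, because the number $m$ of channels in use has to grow with $n$. In \cite{Jahn} it is $\lfloor n^{1-\varepsilon_1}\rfloor$ with $\varepsilon_1>0$ arbitrarily small, whereas the sample mean can be far from Gaussian as soon as $m\gg\sqrt n$ (Remark \ref{rem:mean}).

We show that the conversion is nevertheless possible under a Lindeberg-type condition. We give each measurement a random weight, derived from the time at which a Brownian motion meets a line, and add Gaussian noise whose covariance depends on these weights. The method uses no information about $K$, and with high probability it increases the covariance by at most a factor $1+\varepsilon$. If the standardised noise has norm $O(\sqrt m)$, a number of measurements of order $m\log m$ suffices, and this order is necessary. If it only has moments of order $s>2$, one can use about $n^{1-2/s}$ channels, and this exponent is optimal as well. In infinite dimensions the result holds after a small covariance floor, chosen by the user, is added to $C$.

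Section \ref{sec:main} contains the method, three theorems and a comparison with earlier work. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:end} lists some open questions.

\section{Main results}\label{sec:main}

We write $A\preceq B$ if $B-A$ is positive semidefinite, $vv^*$ for the operator $h\mapsto(h,v)v$, and $\chi$ for indicator functions. The total variation distance $\TV$ between two random elements is that between their laws, with values in $[0,1]$. For a bounded operator $B\succeq0$, the symbol $B^{1/2}G$ denotes a centred Gaussian process on $\mathcal Y$ with covariance $B$. In infinite dimensions we identify processes and operators with their coefficients in a fixed orthonormal basis. The white noises $G,G',G''$ are independent of each other and of everything else.

The user chooses a bounded operator $D\succeq0$, the floor. We assume that
\[
H:=C+D
\]
is injective. The main cases are $D=0$ for $\mathcal Y=\R^m$ and invertible $C$, and $D=\kappa I$ with small $\kappa>0$ in infinite dimensions. Set
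\[
\|z\|_H:=\sup\{(z,h):(Hh,h)\le1\},\qquad d:=\E\|Z\|_H^2 ,
\]
and assume $d<\infty$. In $\R^m$ we have $\|z\|_H=\|H^{-1/2}z\|$ and $d=\tr(H^{-1}C)\le m$. For $D=\kappa I$ we have $d\le\E\|Z\|^2/\kappa$.

Fix $\varepsilon\in(0,1]$ and put
\begin{equation}\label{eq:g}
\eta:=\frac{\varepsilon}{20},\quad b:=1+\eta,\quad\gamma:=\frac\eta b,\qquad
g(t):=\frac{b^2}{\sqrt{2\pi t^5}}\exp\left(-\frac{(b-\gamma t)^2}{2t}\right),\quad t>0.
\end{equation}
The function $g$ is a probability density (Lemma \ref{lem:weights}), of generalised inverse Gaussian type. Algorithm \ref{alg} describes the method. In $\R^m$ it needs $O(nm^2+m^3)$ operations, apart from the generation of scalar random variables.

\begin{algorithm}[ht]
\caption{Randomised average}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $Y_1,\dots,Y_n$, $\varepsilon$ and $D$. Set $n_0:=\lceil\eta n\rceil$ and $\lambda:=(1-3\eta)n$.
\STATE \textit{Pilot estimates}
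\STATE $\bar Y:=\frac1{n_0}\sum_{i=1}^{n_0}Y_i$ and $\hat C:=\frac1{n_0}\sum_{i=1}^{n_0}(Y_i-\bar Y)(Y_i-\bar Y)^*$.
\STATE $\Sigma:=\frac{1+10\eta}{\lambda}(\hat C+D)$.
\STATE \textit{Random weights}
\STATE Draw $N\sim\mathrm{Poisson}(\lambda)$. If $n_0+N>n$, abort and return $(\bar Y,\Sigma)$.
\STATE Draw $\tau_1,\dots,\tau_N$ i.i.d.\ with density $g$. Set $w_j:=b-\gamma\tau_j$ and $V_j:=Y_{n_0+j}-\bar Y$.
\STATE \textit{Completion of the covariance}
\STATE $B:=\Sigma-\lambda^{-2}\sum_{j=1}^N\tau_jV_jV_j^*$. If $B\not\succeq0$, abort and return $(\bar Y,\Sigma)$.
\STATE Return $(W,\Sigma)$ with $W:=\bar Y+\lambda^{-1}\sum_{j=1}^Nw_jV_j+B^{1/2}G$.
\end{algorithmic}
\end{algorithm}

A formal calculation explains the construction. The density $g$ is designed such that
\[
\E\exp\left(iw_1t+\tau_1t^2/2\right)=1+it
\]
for small $|t|$. The right hand side is \emph{affine} in $t$. Ignoring the restriction on $t$ and the possibility of aborting, we obtain, given the pilot sample,
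\[
\E e^{i(W,h)}=e^{i(\bar Y,h)-(\Sigma h,h)/2}\,\E\prod_{j=1}^N\left(1+\frac{i(V_j,h)}\lambda\right)=e^{i(\hat y,h)-(\Sigma h,h)/2}.
\]
So the weights remove all moments of the noise except its mean. The main result bounds the error made in this calculation.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1]$ there are constants $c_\varepsilon,L_\varepsilon>0$, depending only on $\varepsilon$, with the following property. Let $Y_1,\dots,Y_n$ be i.i.d.\ with mean $\hat y$ and finite variance, let $H=C+D$ be injective and let $d<\infty$. Set
\begin{equation}\label{eq:Delta}
\Delta:=L_\varepsilon\inf_{R\ge1}\left\{(1+d)\,e^{-c_\varepsilon n/R^2}+\E\left[\left(n+\|Z\|_H^2\right)\chi_{\{\|Z\|_H>R\}}\right]\right\}.
\end{equation}
Then Algorithm \ref{alg} aborts with probability at most $\Delta$, and its output $(W,\Sigma)$ satisfies
\begin{align}
\TV\left((W,\Sigma),\ (\hat y+\Sigma^{1/2}G',\Sigma)\right)&\le\Delta,\label{eq:tv}\\
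\Prob\left(\frac Hn\preceq\Sigma\preceq(1+\varepsilon)\frac Hn\right)&\ge1-\Delta.\label{eq:cov}
\end{align}
\end{theorem}

The algorithm does not use $R$ or $d$. The noise may be discrete or skewed, and its components may depend on each other in any way. Roughly, $\Delta$ is small if no measurement has $\|Y_i-\hat y\|_H^2$ larger than a small multiple of $n/\log(2+d)$.

\begin{remark}\label{rem:cases}
For fixed $\varepsilon$, the bound \eqref{eq:Delta} gives the following.
\begin{itemize}
\item[(a)] If $\mathcal Y=\R^m$ and $\|Z\|_H^2\le Lm$ with $L\ge1$, then $\Delta\le L_\varepsilon(1+m)e^{-c_\varepsilon n/(Lm)}$. This is $O(1/m)$ for $n\ge2Lc_\varepsilon^{-1}m\log m$. For fixed $L$ and $m\le n^{1-\varepsilon_1}$, it decays faster than any power of $n$.
\item[(b)] Let $\mathcal Y=\R^m$ and $\E\|Z\|_H^s\le Lm^{s/2}$ for fixed $L$ and $s>2$. For $R^2\le n$, the expectation in \eqref{eq:Delta} is at most $2nLm^{s/2}R^{-s}$. The choice $R^2=c_\varepsilon n/(2\log n)$ shows that $\Delta\to0$ if $m\log n=o(n^{1-2/s})$. By Minkowski's inequality, the moment assumption holds for every $D$ if
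\begin{equation}\label{eq:mom}
\E|(Z,h)|^s\le L\left(\E(Z,h)^2\right)^{s/2}\quad\text{for all }h.
\end{equation}
\item[(c)] Let $\mathcal Y$ be arbitrary, let the law of $Z$ be fixed and let $D=\kappa I$. For fixed $\kappa>0$, finite variance alone gives $\Delta\to0$: take $R^2=tn$, and let first $n\to\infty$ and then $t\to0$. If $Z$ is bounded, one may take $\kappa=(\log n)^2/n$, and $\Delta$ decays faster than any power of $n$.
\end{itemize}
\end{remark}

\begin{remark}\label{rem:mean}
The sample mean does not have property \eqref{eq:tv}. Let $Z$ have the components $\sqrt m(\xi_j-1/m)$, $j\le m$, with independent Bernoulli$(1/m)$ variables $\xi_j$. For $D=0$, the moment assumption in (b) holds for every $s$. If $m\le n$, the components of $\sqrt n(\bar Y_n-\hat y)$ are independent, with third moments of order $\sqrt{m/n}$ and bounded sixth moments. The sum of their cubes has a positive mean of order $m^{3/2}/\sqrt n$ and standard deviation $O(\sqrt m)$. Hence it is positive with probability tending to one if $m/\sqrt n\to\infty$. For a centred Gaussian vector this probability is at most $1/2$. Adding white noise of level $O(1/\sqrt n)$ to $\bar Y_n$ does not change the argument.
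\end{remark}

We return to the equation $K\hat x=\hat y$. Let $\mathcal M$ be a nonempty subset of a separable normed space, and let $K:\mathcal M\to\mathcal Y$ be any map, linear or not. For $\mathcal Y=\R^m$, a positive definite matrix $S$ and $\alpha\in(0,1)$, the Gaussian minimax error is
\[
e_\alpha(S):=\inf\left\{r>0:\ \exists\,T\ \text{with}\ \sup_{x\in\mathcal M}\Prob\left(\|T(Kx+S^{1/2}G)-x\|>r\right)\le\alpha\right\}.
\]
Here $T$ ranges over all randomised estimators and may depend on $S$.

\begin{theorem}\label{thm:transfer}
Let the assumptions of Theorem \ref{thm:main} hold with $\hat y=K\hat x$, $\hat x\in\mathcal M$.
\begin{itemize}
\item[(i)] Every measurable function $\ell$ with values in $[0,1]$ satisfies
\[
\E\,\ell(W,\Sigma)\le\sup_{H/n\,\preceq\,S\,\preceq\,(1+\varepsilon)H/n}\E\,\ell\left(K\hat x+S^{1/2}G,S\right)+2\Delta .
\]
\item[(ii)] Let $\mathcal Y=\R^m$, $\alpha\in(0,1)$ and $\omega>0$. There is a randomised estimator $X_n$, which depends neither on $\hat x$ nor on the law of the noise, such that
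\[
\Prob\left(\|X_n-\hat x\|>e_\alpha\left((1+\varepsilon)^2H/n\right)+\omega\right)\le\alpha+2\Delta .
\]
If $K$ is linear and $\mathcal M$ is convex, then $e_\alpha((1+\varepsilon)^2H/n)\le(1+\varepsilon)\,e_\alpha(H/n)$.
\end{itemize}
\end{theorem}

In (i), $\ell$ may be the indicator of the event that a given method misses an error bound, or that a confidence set misses $\hat x$. The statement holds for each $\hat x$ separately, so it also transfers adaptivity and oracle inequalities. In (ii), the arbitrary tolerance $\omega$ only accounts for the infimum in the definition of $e_\alpha$. For Gaussian measurements no estimator has a smaller worst case error than $e_\alpha(C/n)$, by sufficiency of $\bar Y_n$. Thus for $D=0$, linear $K$ and convex $\mathcal M$, part (ii) attains the Gaussian minimax error including its constant, up to the factor $1+\varepsilon$ and the change $2\Delta$ in the confidence level.

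The last theorem shows that the logarithm in Remark \ref{rem:cases}(a) is not caused by our method. Beyond this threshold, unknown noise is harder than Gaussian noise, even if the latter is inflated by a fixed factor. The task is to locate a zero of the signal.

\begin{theorem}\label{thm:lower}
Fix $\sigma\ge1$. Let $m\to\infty$ and $n=n_m\ge m\log m/(32\sigma^2)$. Let $\mathcal P_m$ be the class of laws of centred vectors $Z$ in $\R^m$ with
\[
I\preceq C\preceq2I\qquad\text{and}\qquad\|Z\|^2\le288\,\sigma^2\frac n{\log m}.
\]
There are finite sets $\mathcal M_m\subset\R^m$ with the following properties.
\begin{itemize}
\item[(i)] If $\jmath$ is the index of the smallest component of $\hat y+\sigma G/\sqrt n$, then $\inf_{\hat y\in\mathcal M_m}\Prob(\hat y_\jmath=0)\to1$.
\item[(ii)] For all randomised rules $\jmath=\jmath(Y_1,\dots,Y_n)$, the infimum of $\Prob(\hat y_\jmath=0)$ over $\hat y\in\mathcal M_m$ and noise laws in $\mathcal P_m$ tends to $0$.
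\end{itemize}
\end{theorem}

Consequently, every procedure that tries to produce $\hat y+\sigma G/\sqrt n$ has a worst case total variation error tending to one. Take $\sigma=2$ and $D=0$. Any output satisfying \eqref{eq:tv} and \eqref{eq:cov} can be brought to the covariance $4I/n$ by adding noise. So no procedure satisfies these two bounds with $\Delta\to0$ uniformly on $\mathcal P_m$. For $n=\lceil m\log m/128\rceil$ and large $m$, all laws in $\mathcal P_m$ have $\|Z\|_H^2\le18m$. Hence the order $m\log m$ in Remark \ref{rem:cases}(a) is optimal.

The exponent in Remark \ref{rem:cases}(b) is optimal too. Suppose that $m/n^{1-2/s}\to\infty$. Apply Theorem \ref{thm:lower} in a dimension $k$ that tends to infinity so slowly that $k\le m$, $k\log k\le n$ and $kn^{s/2-1}\le m^{s/2}$. For large $k$, laws in $\mathcal P_k$ satisfy $\|Z\|^2\le n$, and so $\E\|Z\|^s\le2kn^{s/2-1}$. Filling the other $m-k$ channels with independent random signs gives counterexamples with $\E\|Z\|_H^s=O(m^{s/2})$.

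\begin{example}
Let $\mathcal Y=\R^m$ and $D=0$. Put $\delta^2:=\|\Sigma\|$ and $W':=W+(\delta^2I-\Sigma)^{1/2}G''$. Up to $\Delta$ in total variation, $(W',\delta)$ is a white noise observation $K\hat x+\delta G'$ together with its \emph{exact} noise level. Moreover, $\delta^2\le(1+\varepsilon)\|C\|/n$ with probability at least $1-\Delta$. Discrepancy principles for the Landweber method \cite{BHR} and for conjugate gradients \cite{HR} compare the squared residual with a threshold close to $m\delta^2$. They need no singular value decomposition, but they are sensitive to errors in $\delta$. Applied to $(W',\delta)$, their stopping indices and reconstructions have the same law as in the Gaussian model, up to $\Delta$.
\end{example}

\begin{example}
As in \cite{Jahn}, let $K$ be compact and linear with singular values $\sigma_j^2\asymp j^{-q}$ and left singular vectors $u_j$. Let $\E(Z,u_j)^2=O(j^{-p})$ with $q>p-1>0$, and let $\mathcal M=\{(K^*K)^{\nu/2}\xi:\|\xi\|\le\rho\}$. Assume in addition that $C$ is injective and that \eqref{eq:mom} holds. Keep the first $m=\lfloor n^{1-\varepsilon_1}\rfloor$ coefficients, where $2/s<\varepsilon_1<1$, and take $D=0$. Then $\Delta\to0$. Spectral cut-off at $k\le m$ has mean squared error $O(k^{q+1-p}/n+k^{-\nu q})$. For fixed $\alpha$, Markov's inequality therefore bounds the Gaussian minimax error of the discretised problem by
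\[
O\left(n^{-\frac{\nu q}{2((\nu+1)q+1-p)}}+m^{-\nu q/2}\right).
\]
The estimator of Theorem \ref{thm:transfer}(ii), which uses $\nu$ and $\rho$ but not $p$, attains this rate with no loss in the exponent. If correlations between the $m$ channels make the Gaussian minimax error smaller, it attains that smaller error, up to the factor $1+\varepsilon$.

Our theorems do not contain the main result of \cite{Jahn}, which allows any $\varepsilon_1>0$ under componentwise fourth moments. As shown above, a reduction valid for all problems needs more than a fourth moment of $\|Z\|_H$ once $m\gg\sqrt n$.
\end{example}

Theorem \ref{thm:main} is a comparison of experiments in the sense of Le Cam \cite{LeCam}. Gaussian approximations of this kind are known for specific models: smooth densities \cite{Nussbaum}, regression with a known error density \cite{GN}, and regression with i.i.d.\ errors by means of local medians \cite{CZ}. For the multinomial model with $m$ cells of comparable probability, Carter \cite{Carter} obtained a distance of order $m\log m/\sqrt n$. Lou, Bresler and Pananjady \cite{LBP} use signed kernels to obtain very accurate reductions between specified families of distributions. For general noise with $\|Z\|_H=O(\sqrt m)$, the Wasserstein central limit theorems of \cite{Zhai,EMZ} give an error of order $m/\sqrt n$ up to logarithms, and thus need $n\gg m^2$. Weighting of linear inverse problems by the noise covariance is studied in \cite{FS}. We know of no earlier reduction that combines an unknown noise law with dependent components, the threshold $m\log m$ and the factor $1+\varepsilon$.

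Several ingredients come from elsewhere. Random weights with prescribed moments are used in the wild bootstrap \cite{Mammen}. Products with a Poisson number of factors are a standard unbiased estimator of an exponential \cite{BPRF}. Completing a martingale to a Gaussian vector is related to the embeddings in \cite{EMZ}. Reducing injected noise by an estimated covariance appears in stochastic gradient sampling \cite{DNR}. The new ingredient is the joint law of $(w_j,\tau_j)$, which cancels all orders at once while keeping $\E\tau_j$ close to one.

\section{Proofs}\label{sec:proofs}

In this section $c$ and $L$ denote positive constants that depend only on $\varepsilon$ and may change from line to line. Recall that $\eta\le1/20$.

\subsection{Proof of Theorem \ref{thm:main}}

We begin with the key property of the weights. Averaging a solution of the backward heat equation over $(w_1,\tau_1)$ reproduces its first order Taylor polynomial.

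\begin{lemma}\label{lem:weights}
Let $T\ge1$, let $\phi:\R\to[0,1]$ be continuous, and set $h(x,t):=\E\phi(x+\sqrt{T-t}\,\xi)$ for $0\le t\le T$, where $\xi$ is standard normal. Then
\begin{equation}\label{eq:caloric}
\left|\int_0^Th(b-\gamma t,t)\,g(t)\,dt-h(0,0)-\partial_xh(0,0)\right|\le4e^{-\gamma^2T/4}.
\end{equation}
Moreover, $g$ is a probability density. A variable $\tau$ with this density satisfies $\E\tau=1+\eta$ and $\Prob(\tau>T)\le4e^{-\gamma^2T/4}$.
\end{lemma}

\begin{proof}
Start a Brownian motion at $x<b$. The first time at which it meets the line $t\mapsto b-\gamma t$ is almost surely finite and has the density
\[
p_x(t)=\frac{b-x}{\sqrt{2\pi t^3}}\exp\left(-\frac{(b-x-\gamma t)^2}{2t}\right).
\]
On the event that it has not met the line by time $T$, its position at time $T$ has the sub-probability density
\[
q_x(z)=\varphi_T(z-x)\left(1-e^{-(b-x)a(z)}\right),\qquad a(z):=\frac{2(b-\gamma T-z)}T,\qquad z<b-\gamma T,
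\]
where $\varphi_T$ is the $\mathcal N(0,T)$ density. These are the classical formulas for passage times with drift and for the crossing of a line by a Brownian bridge \cite{KS}. Along the Brownian path, $h$ is a bounded martingale. Optional stopping gives
\[
h(x,0)=\int_0^Th(b-\gamma t,t)\,p_x(t)\,dt+\int_{-\infty}^{b-\gamma T}\phi(z)\,q_x(z)\,dz .
\]
We apply $1+\partial_x$ at $x=0$. For $|x|\le1/2$, the derivative $\partial_xp_x$ is uniformly bounded on $(0,T]$ and $\partial_xq_x$ has an integrable majorant, so we may differentiate under the integrals. Since $1-1/b=\gamma$,
\[
(1+\partial_x)p_x(t)\big|_{x=0}=p_0(t)\left(1-\frac1b+\frac{b-\gamma t}t\right)=\frac bt\,p_0(t)=g(t).
\]
Since $ae^{-ba}\le1$ for $a\ge0$, we also have $|(1+\partial_x)q_x(z)|\le(2+|z|/T)\varphi_T(z)$ at $x=0$. By the Cauchy--Schwarz inequality and a Chernoff bound, the left hand side of \eqref{eq:caloric} is therefore at most
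\[
\left(2+T^{-1/2}\right)\Prob\left(\sqrt T\xi<b-\gamma T\right)^{1/2}\le3\left(e^{\gamma b-\gamma^2T/2}\right)^{1/2}\le4e^{-\gamma^2T/4},
\]
where we used $\gamma b=\eta$. Taking $\phi\equiv1$ and $T\to\infty$ shows that $\int_0^\infty g=1$. The same choice with finite $T$ then gives the tail bound. Finally, $\E\tau=b\int_0^\infty p_0=b$.
\end{proof}

Next we analyse the algorithm for a fixed pilot sample, in coordinates in which $\Sigma=I$. Let $\lambda,r>0$, and let $v,v_1,v_2,\dots$ be i.i.d.\ in $\R^m$ with
\begin{equation}\label{eq:v}
\|v\|^2\le r,\qquad\lambda\,\E vv^*\preceq(1-4\eta)I .
\end{equation}
Let $N\sim\mathrm{Poisson}(\lambda)$ and let $\tau,\tau_1,\tau_2,\dots$ have the density $g$, all variables being independent. Set $w:=b-\gamma\tau$, $w_j:=b-\gamma\tau_j$ and
\[
d_v:=\lambda\E\|v\|^2,\qquad A:=\sum_{j=1}^N\tau_jv_jv_j^* .
\]
The following lemma shows that there is room to complete the covariance. Its proof uses the method of Ahlswede and Winter \cite{AW}.

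\begin{lemma}\label{lem:budget}
Under \eqref{eq:v} we have $\Prob(\|A\|>1-\eta)\le L(1+d_v)e^{-c/r}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:weights}, $\tau$ has mean $1+\eta$ and an exponential tail. So there is $a>0$, depending only on $\eta$, with $\E e^{t\tau}-1\le(1+2\eta)t$ for $0\le t\le a$. We may assume $r\le a$, since otherwise the claim holds for large $L$. Put $\theta:=a/r\ge1$ and
\[
Q:=\lambda\,\E\left[e^{\theta\tau vv^*}-I\right]=\lambda\,\E\left[\frac{e^{\theta\tau\|v\|^2}-1}{\|v\|^2}\,vv^*\right]\preceq(1+2\eta)\theta\lambda\,\E vv^*,
\]
where the integrand is zero for $v=0$. Then $Q\succeq0$, $\|Q\|\le(1-2\eta)\theta$ and $\tr Q\le2\theta d_v$.

Let $\Phi_k:=\E\tr(\exp(\theta\sum_{j\le k}\tau_jv_jv_j^*)-I)$. The Golden--Thompson inequality $\tr e^{X+X'}\le\tr(e^Xe^{X'})$ and independence give
\[
\Phi_{k+1}\le\left(1+\frac{\|Q\|}\lambda\right)\Phi_k+\frac{\tr Q}\lambda,\qquad\text{hence}\qquad\Phi_k\le\frac{\tr Q}\lambda\,k\left(1+\frac{\|Q\|}\lambda\right)^{k-1}.
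\]
Since $\E[Nz^{N-1}]=\lambda e^{\lambda(z-1)}$, it follows that $\E\tr(e^{\theta A}-I)\le e^{\|Q\|}\tr Q$. By Markov's inequality,
\[
\Prob(\|A\|>1-\eta)\le\frac{2\theta d_v\,e^{(1-2\eta)\theta}}{e^{(1-\eta)\theta}-1}\le4\theta d_v\,e^{-\eta\theta}\le\frac8\eta\,d_v\,e^{-\eta a/(2r)}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:core}
Assume \eqref{eq:v} and put $\mu:=\lambda\E v$. Let $U:=\sum_{j=1}^Nw_jv_j+(I-A)^{1/2}G$ if $A\preceq I$, and let $U$ be arbitrary otherwise. Then
\[
\TV(U,\mu+G)\le L(1+d_v)e^{-c/r}.
\]
\end{proposition}

\begin{proof}
Again we may assume $r\le\eta$. It suffices to bound $|\E f(U)-\E f(\mu+G)|$ uniformly over smooth, compactly supported $f:\R^m\to[0,1]$. For $z\in\R^m$ and $M\succeq0$ define
\[
u(z,M):=\E f\left(z+(I-M)^{1/2}G\right)\quad\text{if }M\preceq I,\qquad u(z,M):=0\quad\text{otherwise}.
\]
This function takes values in $[0,1]$ and is smooth in $z$, with bounded gradient $\nabla u$.

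We first consider a single measurement. Fix $z$, a matrix $0\preceq M\preceq(1-\eta)I$ and a value $v\ne0$ with $\|v\|^2\le r$. Put $T:=\eta/\|v\|^2\ge1$. Then $M+Tvv^*\preceq I$, and for $0\le t\le T$ we have
\[
I-M-tvv^*=(I-M-Tvv^*)+(T-t)vv^* .
\]
Therefore $h(x,t):=u(z+xv,M+tvv^*)$ has the form required in Lemma \ref{lem:weights}, with $\phi=h(\cdot,T)$. We use \eqref{eq:caloric} on $\{\tau\le T\}$ and the tail bound on $\{\tau>T\}$. With $a_0:=\gamma^2\eta/8$, this gives
\[
\left|\E_\tau u(z+wv,M+\tau vv^*)-u(z,M)-(\nabla u(z,M),v)\right|\le8e^{-2a_0/\|v\|^2}\le\frac8{a_0}\|v\|^2e^{-a_0/r}.
\]
The resulting bound is trivial for $v=0$. Now define
\[
\mathcal Lu(z,M):=\lambda\,\E\left[u(z+wv,M+\tau vv^*)-u(z,M)\right]-(\nabla u(z,M),\mu).
\]
Averaging the last bound over $v$ and using $\mu=\lambda\E v$, we obtain
\begin{equation}\label{eq:gen}
|\mathcal Lu(z,M)|\le\frac8{a_0}\,d_v\,e^{-a_0/r}\qquad\text{for }0\preceq M\preceq(1-\eta)I .
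\end{equation}

To combine the measurements, write $N=N_1$ for a Poisson process $(N_t)_{t\ge0}$ of rate $\lambda$. Set
\[
z_t:=(1-t)\mu+\sum_{j\le N_t}w_jv_j,\qquad A_t:=\sum_{j\le N_t}\tau_jv_jv_j^*,\qquad\zeta:=\inf\{t:\|A_t\|>1-\eta\}.
\]
Between jumps, $u(z_t,A_t)$ has the time derivative $-(\nabla u(z_t,A_t),\mu)$. Its jumps are bounded and occur at rate $\lambda$, with independent marks $(v_j,\tau_j)$. Compensating the jumps (Dynkin's formula) yields
\[
\E u(z_{\zeta\wedge1},A_{\zeta\wedge1})-u(\mu,0)=\E\int_0^{\zeta\wedge1}\mathcal Lu(z_t,A_t)\,dt .
\]
The integrand is bounded by \eqref{eq:gen}, and $u(\mu,0)=\E f(\mu+G)$.

Since $A_t$ is increasing, $\{\zeta>1\}=\{\|A\|\le1-\eta\}$. On this event, $u(z_1,A_1)$ is the conditional expectation of $f(U)$ given the Poisson process and its marks. Hence
\[
\left|\E f(U)-\E u(z_{\zeta\wedge1},A_{\zeta\wedge1})\right|\le\Prob(\|A\|>1-\eta),
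\]
and Lemma \ref{lem:budget} completes the proof.
\end{proof}

We now prove the theorem, first in finite and then in infinite dimensions.

\subsubsection{Case 1: $\mathcal Y=\R^m$}

The law of the output is equivariant under the change of variables $y\mapsto H^{-1/2}(y-\hat y)$, provided $D$ is replaced by $H^{-1/2}DH^{-1/2}$. So we may assume $\hat y=0$ and $C+D=I$. Fix $R\ge1$ and put
\[
\Lambda:=\E\left[(n+\|Z\|^2)\chi_{\{\|Z\|>R\}}\right],\qquad\pi_R:=\Prob(\|Z\|>R)\le\Lambda/n .
\]
We may assume that $\Lambda\le\eta/4$ and that $n/R^2$, and hence $n$, exceeds any given constant depending on $\varepsilon$. Otherwise the bound claimed for this $R$ is at least one when $L_\varepsilon$ is large enough.

\emph{Truncation.} Let $\tilde Z$ have the law of $Z$ conditioned on $\|Z\|\le R$. Set $\beta:=\E\tilde Z$ and $S:=\E\tilde Z\tilde Z^*$. Since $\E Z=0$ and $2\sqrt n\|Z\|\le n+\|Z\|^2$,
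\begin{equation}\label{eq:bias}
\|\beta\|\le\frac{\E[\|Z\|\chi_{\{\|Z\|>R\}}]}{1-\pi_R}\le\frac\Lambda{\sqrt n}.
\end{equation}
Moreover, $C-\Lambda I\preceq S\preceq C/(1-\pi_R)$ and $C\preceq I$. Thus
\begin{equation}\label{eq:S}
\|S-C\|\le\eta/2,\qquad\tr S\le2d .
\end{equation}
Samples of size $n$ from $Z$ and from $\tilde Z$ have total variation distance at most $n\pi_R\le\Lambda$. Replacing one by the other changes each of the three quantities to be bounded by at most $2\Lambda$. From now on, $Y_1,Y_2,\dots$ is an infinite i.i.d.\ sequence with the law of $\tilde Z$.

\emph{The pilot sample.} Define
\[
\Omega:=\left\{\|\bar Y-\beta\|\le\frac\eta2,\quad\Big\|\frac1{n_0}\sum_{i=1}^{n_0}Y_iY_i^*-S\Big\|\le\eta\right\}.
\]
The vectors $Y_i-\beta$ are centred and have norm at most $2R$. By Hoeffding's inequality in Hilbert space \cite[Theorem 3.5]{Pinelis}, the first condition fails with probability at most $2\exp(-\eta^2n_0/(32R^2))$.

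For the second condition we use the following matrix Bernstein inequality \cite[Theorem 7.7.1]{Tropp}. If the $X_i$ are independent centred symmetric matrices with $\|X_i\|\le a$ and $\sum_i\E X_i^2\preceq F$, then for $t\ge\|F\|^{1/2}+a/3$,
\[
\Prob\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le8\,\frac{\tr F}{\|F\|}\exp\left(-\frac{t^2/2}{\|F\|+at/3}\right).
\]
Take $X_i=Y_iY_i^*-S$, $a=R^2$, $t=\eta n_0$ and $F=n_0R^2(S+e_1e_1^*)$, with a unit vector $e_1$. By \eqref{eq:S}, $n_0R^2\le\|F\|\le3n_0R^2$ and $\tr F/\|F\|\le1+2d$. The condition on $t$ holds because $n/R^2$ is large. Altogether,
\begin{equation}\label{eq:Omega}
\Prob(\Omega^c)\le L(1+d)e^{-cn/R^2}.
\end{equation}

On $\Omega$ we have $\|\bar Y\|\le\eta$ by \eqref{eq:bias}. Hence $\|\hat C-C\|\le\eta+\eta/2+\eta^2\le2\eta$, and so
\begin{equation}\label{eq:sandwich}
I\preceq(1+10\eta)(1-2\eta)I\preceq\lambda\Sigma\preceq(1+10\eta)(1+2\eta)I .
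\end{equation}
For $\eta\le1/20$ we have $(1+10\eta)(1+2\eta)\le(1+20\eta)(1-3\eta)$. Therefore $I/n\preceq\Sigma\preceq(1+\varepsilon)I/n$ on $\Omega$, which proves \eqref{eq:cov}.

\emph{The remaining sample.} Condition on a pilot sample in $\Omega$, and set $v_j:=\lambda^{-1}\Sigma^{-1/2}V_j$. The vectors $V_j=Y_{n_0+j}-\bar Y$ are i.i.d., with $\|V_j\|\le2R$, $\E V_j=\beta-\bar Y$ and
\[
\E V_jV_j^*=S-\beta\beta^*+(\beta-\bar Y)(\beta-\bar Y)^*\preceq(1+\eta)I .
\]
From \eqref{eq:S} and \eqref{eq:sandwich} we get
\[
\|v_j\|^2\le\frac{4R^2}\lambda\le\frac{5R^2}n,\qquad\lambda\E\|v_j\|^2\le2d+1,\qquad\lambda\E v_jv_j^*\preceq\frac{1+\eta}{(1+10\eta)(1-2\eta)}I\preceq(1-4\eta)I .
\]
The last step uses $(1+10\eta)(1-6\eta)\ge1+\eta$. So \eqref{eq:v} holds with $r=5R^2/n$, and $B=\Sigma^{1/2}(I-A)\Sigma^{1/2}$.

Since $n_0\le2\eta n$, the Chernoff bound for the Poisson distribution gives
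\[
\Prob(n_0+N>n)\le\Prob(N>\lambda+\eta n)\le e^{-\eta^2n/2}\le e^{-cn/R^2}.
\]
Together with Lemma \ref{lem:budget} and \eqref{eq:Omega}, this proves the bound on the probability of aborting.

If the algorithm does not abort, then given $N$ and all $(V_j,\tau_j)$, the vector $W$ has the same law as $\bar Y+\Sigma^{1/2}U$, with $U$ from Proposition \ref{prop:core}. Also $\bar Y+\Sigma^{1/2}\mu=\beta$. Thus, conditionally on the pilot sample,
\[
\TV\left(W,\beta+\Sigma^{1/2}G'\right)\le L(1+d)e^{-cn/R^2}.
\]
By \eqref{eq:bias} and $\Sigma\succeq I/n$, we also have
\[
\TV\left(\beta+\Sigma^{1/2}G',\Sigma^{1/2}G'\right)\le\|\Sigma^{-1/2}\beta\|\le\Lambda .
\]
The matrix $\Sigma$ is a function of the pilot sample. Integrating over this sample and using \eqref{eq:Omega} therefore yields \eqref{eq:tv}.

\subsubsection{Case 2: $\dim\mathcal Y=\infty$}

Let $P_k$ be the orthogonal projection onto the first $k$ basis vectors. Run the algorithm on $P_kY_1,\dots,P_kY_n$, with the floor $P_kDP_k$ and the same $N$ and $\tau_j$. It then computes $P_k\Sigma P_k$ and $P_kBP_k$. By the definition of the norms, $\|P_kZ\|_{P_kHP_k}\le\|Z\|_H$. So the conclusions of Case 1 hold for every $k$ with the same $\Delta$.

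An inequality between bounded self-adjoint operators holds if and only if it holds for all their compressions by $P_k$. The events that the $k$-th run aborts therefore increase to the event that the full run aborts. The same holds for the failure of the inequalities in \eqref{eq:cov}. Both limiting events thus have probability at most $\Delta$.

If the full run does not abort, $P_kW$ has the same conditional law as the output of the $k$-th run. Hence \eqref{eq:tv} holds with $2\Delta$ for the pairs compressed by $P_k$. These compressions generate an increasing sequence of $\sigma$-algebras whose union generates the full $\sigma$-algebra, so the bound passes to the limit. Doubling $L_\varepsilon$ finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:transfer}}

For (i), use \eqref{eq:tv} to replace $(W,\Sigma)$ by $(K\hat x+\Sigma^{1/2}G',\Sigma)$. Then condition on $\Sigma$ and use \eqref{eq:cov}.

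For (ii), note that $e_\alpha$ is increasing with respect to $\preceq$, because an estimator may add Gaussian noise to its input. Enumerate the positive definite matrices with rational entries as $S_1,S_2,\dots$ For each $k$ choose an estimator $T_k$ with
\[
\sup_{x\in\mathcal M}\Prob\left(\|T_k(Kx+S_k^{1/2}G)-x\|>e_\alpha(S_k)+\omega\right)\le\alpha .
\]
If $\Sigma$ is positive definite, let $k$ be the first index with $\Sigma\preceq S_k\preceq(1+\varepsilon)\Sigma$. It exists because this order interval has nonempty interior. Set
\[
X_n:=T_k\left(W+(S_k-\Sigma)^{1/2}G''\right).
\]
If $\Sigma$ is singular, let $X_n$ be a fixed point of $\mathcal M$.

At a cost of $\Delta$ we may again replace $W$ by $K\hat x+\Sigma^{1/2}G'$. Given $\Sigma$, the argument of $T_k$ then has the law $\mathcal N(K\hat x,S_k)$. By \eqref{eq:cov}, with probability at least $1-\Delta$ the matrix $\Sigma$ is positive definite and $S_k\preceq(1+\varepsilon)^2H/n$. This proves the probability bound.

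Finally, let $K$ be linear, $\mathcal M$ convex, $x_0\in\mathcal M$ and $t\ge1$. The map $y\mapsto Kx_0+(y-Kx_0)/t$ turns $Kx+tS^{1/2}G$ into $Kx'+S^{1/2}G$, where $x':=x_0+(x-x_0)/t\in\mathcal M$. Estimating $x'$ and undoing the dilation shows that $e_\alpha(t^2S)\le t\,e_\alpha(S)$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Set
\[
a:=\frac{\log m}{32\sigma^2},\qquad R:=\sqrt{n/a}\ge\sqrt m,\qquad k:=\lceil me^{-2a}\rceil .
\]
Then $a\to\infty$, $k\to\infty$ and $k/m\to0$. For $J\subset\{1,\dots,m\}$ with $|J|=k$, let $y^J$ be the vector with entries $0$ on $J$ and $1/R$ elsewhere. Let $\mathcal M_m$ be the set of these vectors.

For (i), multiply the observation by $\sqrt n/\sigma$. Its components become $G_j$ for $j\in J$ and $\theta+G_j$ for $j\notin J$, where $\theta:=\sqrt a/\sigma\to\infty$. With probability tending to one, uniformly in $J$,
\[
\min_{j\in J}G_j\le1-\sqrt{2\log k}\qquad\text{and}\qquad\min_{j\le m}G_j\ge-\sqrt{2\log m}.
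\]
Moreover,
\[
\sqrt{2\log m}-\sqrt{2\log k}\le\frac{2\log(m/k)}{\sqrt{2\log m}}\le\frac{4a}{8\sigma\sqrt a}=\frac\theta2 .
\]
Once $\theta>2$, the smallest component therefore has its index in $J$ on this event.

For (ii), let $e_1,\dots,e_m$ be the standard basis. Let $Y'$ take the value $Re_j$ with probability $R^{-2}$ for each $j\notin J$, and the value $0$ otherwise. This is possible since $R^2\ge m$. Then $\E Y'=y^J$ and $\E Y'Y'^*\preceq I$. Let $Y$ be the sum of $Y'$ and an independent vector of $m$ independent random signs. Its covariance lies between $I$ and $2I$, and
\[
\|Y-y^J\|^2\le(R+1+\sqrt m)^2\le9R^2=288\sigma^2n/\log m .
\]
So the law of $Y-y^J$ belongs to $\mathcal P_m$.

Choose $J$ uniformly at random. It suffices to show that the average success probability tends to zero for rules that observe $Y_1',\dots,Y_n'$, since such a rule can add the signs itself. Let $E\supset J$ be the set of indices $j$ for which $Re_j$ was never observed. The likelihood of $J$ equals $\chi_{\{J\subset E\}}$ times a factor that does not depend on $J$. Given the data, $J$ is therefore uniform among the $k$-element subsets of $E$. Every rule succeeds with conditional probability at most $k/|E|$.

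Given $J$, the number $|E\setminus J|$ has the mean
\[
(m-k)(1-R^{-2})^n=(1+o(1))\,me^{-a}\to\infty,
\]
because $n\log(1-R^{-2})=-a+O(a/m)$. It is a sum of indicators that are negatively correlated, since $(1-2R^{-2})^n\le(1-R^{-2})^{2n}$. So its variance is at most its mean. By Chebyshev's inequality, $|E|\ge me^{-a}/2$ with probability tending to one. On this event $k/|E|\le4e^{-a}$, which tends to zero.\qed

\section{Concluding remarks}\label{sec:end}

Whenever the quantity $\Delta$ in \eqref{eq:Delta} is small, repeated measurements with unknown noise can be converted into a nearly Gaussian observation with known covariance. Apart from the chosen floor, this covariance is almost that of the sample mean. The treatment of the noise is then separate from the regularisation, and any method designed for Gaussian noise can be used afterwards.

We have not optimised the dependence of the constants on $\varepsilon$, and we have not tested the method numerically. Under moments of order $s$, a factor $\log n$ remains between the sufficient and the necessary bound on the number of channels. Finally, Theorem \ref{thm:lower} only limits reductions that are valid for all problems. It would be interesting to characterise the operators and source sets for which the Gaussian rate remains attainable beyond this threshold.

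\end{document}
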